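\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Kant}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Tight Convergence Bounds for\\ Semi-discrete Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

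\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of Delalande's theorem on the dependence of semi-discrete Sinkhorn potentials on the regularization parameter $\eps$. For an $\alpha$-H\"older source density, that theorem bounds the derivative of the potentials by a multiple of $\eps^{\alpha'}$ for every $\alpha'<\alpha$. We observe that only a one-sided estimate of the forcing term in the governing ODE is needed, and that this estimate follows from the concavity of a single function along rays. No facets or corners of Laguerre cells have to be analyzed. The proof also reaches the exponent $\alpha'=\alpha$, which is optimal.
\end{abstract}

\section{INTRODUCTION}

A common way to compute optimal transport between probability measures $\rho$ and $\mu$ on $\R^d$ is to add an entropic penalty \citep{cuturi} and solve
\begin{equation}
\label{eq:primal}
\min_{\gamma\in\Pi(\rho,\mu)}\int \tfrac12\nr{x-y}^2\dd\gamma(x,y)+\eps\,\mathrm{KL}(\gamma\,|\,\rho\otimes\mu), \tag{$\mathrm P_\eps$}
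\end{equation}
where $\Pi(\rho,\mu)$ is the set of couplings and $\mathrm{KL}$ is the relative entropy. One then wants to know how the solutions move with $\eps$, both to measure the bias and to analyze algorithms that lower $\eps$ as they run. In the semi-discrete case, $\rho$ has a density, $\mu$ has $N$ atoms, and the dual solution is a vector $\psi^\eps\in\R^N$. \citet{anws} found that $\psi^\eps-\psi^0=o(\eps)$. \citet[Theorem 2.1]{delalande} made this quantitative: if the density is positive and $\alpha$-H\"older on a convex body, the derivative $\dot\psi^\eps$ is $O(\eps^{\alpha'})$ for $\eps\le1$ and every $\alpha'<\alpha$, and it is bounded for $\eps\geq1$.

Following \citet{cominetti}, Delalande differentiates the optimality condition to get a linear system for $\dot\psi^\eps$. He bounds its matrix from below through the Pr\'ekopa--Leindler inequality. Most of the work goes into the right-hand side. For each Laguerre cell, the domain is cut into an inner region, an outer region, prisms over the facets and neighborhoods of the corners. The prisms are treated by reflection, the corners by a volume estimate involving the angles between the atoms, and two width parameters are then tuned.

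The later treatments that we know of keep this decomposition. \citet{sadhu} use it to get $\nr{\psi^\eps-\psi^0}\lesssim\eps^2\log^3(1/\eps)$ for Lipschitz densities. \citet{nenna} adapt it to other costs under genericity conditions, and \citet{genans} use it to study a stochastic algorithm.

We keep the linear system and remove the decomposition. The matrix is a graph Laplacian, so it is enough to bound each coordinate of the right-hand side \emph{from above}. Such a bound can be written in terms of the log-odds of sending a point $x$ to the corresponding atom, which is a \emph{concave} function of $x$. In polar coordinates around its maximum, what remains is an inequality for concave functions on $[0,1]$. For the matrix we only need a lower bound on the weight of cuts, which takes a few lines. Apart from calculus, the one result we use without proof is the $\mathrm L^1$ Poincar\'e inequality on a convex set.

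Section \ref{sec:results} states the theorem. Section \ref{sec:ode} reduces it to two estimates, which are proven in Sections \ref{sec:cuts} and \ref{sec:rhs}. Section \ref{sec:example} shows on an example that the rates cannot be improved.

\section{CONVERGENCE BOUNDS FOR THE POTENTIALS}
\label{sec:results}

\subsection{The Semi-discrete Dual Problem}

Let $\rho$ be a probability density on a compact set $\X\subset\R^d$, identified with the measure it defines. Let $\Y=\{y_1,\dots,y_N\}$ consist of distinct points of $\R^d$, and let $\mu=\sum_i\mu_i\delta_{y_i}$ be a probability measure with $\umu:=\min_i\mu_i>0$. We take $N\ge2$, since the potential below is zero when $N=1$. Thus $\umu\le1/N\le1/2$.

For $x\in\R^d$, $\psi\in\R^N$ and $\eps>0$, set
\[
f_i=\sca{x}{y_i}-\psi_i,\qquad
\pi_i=\frac{e^{f_i/\eps}}{\sum_je^{f_j/\eps}},\qquad
\Kant^\eps(\psi)=\int_\X\eps\log\sum_je^{f_j/\eps}\dd\rho+\eps,
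\]
and let $\Kant^0(\psi)=\int_\X\max_jf_j\dd\rho$. With $\one=(1,\dots,1)$, the dual of \eqref{eq:primal} can be written
\begin{equation}
\label{eq:dual}
\min_{\psi\in\one^\perp}\ \Kant^\eps(\psi)+\sca{\psi}{\mu}. \tag{$\mathrm D_\eps$}
\end{equation}
Up to an additive constant, the objective is at least $\umu(\max\psi-\min\psi)$, so a minimizer exists. For $\eps>0$ it is unique by strict convexity (see \eqref{eq:hessian}). We call it the \emph{potential} $\psi^\eps$. It is characterized in $\one^\perp$ by
\begin{equation}
\label{eq:foc}
\int_\X\pi_i\dd\rho=\mu_i,\qquad i=1,\dots,N.
\end{equation}

\subsection{Non-asymptotic Bounds}

The hypotheses are those of \citet[Theorem 2.1]{delalande}.

\begin{assumption}
\label{ass}
The set $\X$ is convex, and there are constants $m_\rho,M_\rho,C_\rho$ and $\alpha\in(0,1]$ such that for all $x,x'\in\X$,
\[
0<m_\rho\le\rho(x)\le M_\rho,\qquad|\rho(x)-\rho(x')|\le C_\rho\nr{x-x'}^\alpha.
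\]
\end{assumption}

\begin{theorem}
\label{th:main}
Under Assumption \ref{ass}, the map $\eps\mapsto\psi^\eps$ is $\mathcal C^1$ on $(0,\infty)$ and its derivative satisfies
\[
\nr{\dot\psi^\eps}_2\lesssim\eps^\alpha\quad\text{for }\eps\le1,\qquad\qquad
\nr{\dot\psi^\eps}_2\lesssim1\quad\text{for }\eps\ge1,
\]
with constants depending only on $\X,\rho,\Y,\mu$.
\end{theorem}

This contains Delalande's statement, because $\eps^\alpha\le\eps^{\alpha'}$ when $\eps\le1$ and $\alpha'<\alpha$.

\begin{remark}[Constants]
The explicit bound is \eqref{eq:final}, with $\kappa$ from Theorem \ref{th:cuts} and $B$ from \eqref{eq:B}. Unlike the constant in \citet[Remark 2.1]{delalande}, it involves no angles between points of $\Y$ and no exponential of the diameters. It is not better in every parameter: it carries a higher power of $1/\umu$.
\end{remark}

Integrating in $\eps$ gives the following, proven in Appendix \ref{sec:appendix}. For $\alpha=1$ it removes the logarithm from the bound on potentials of \citet{sadhu}.

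\begin{corollary}
\label{cor}
Under Assumption \ref{ass}, problem $(\mathrm D_0)$ has a unique solution $\psi^0$, and for $0\le\eps'\le\eps$,
\[
\nr{\psi^\eps-\psi^{\eps'}}_2\lesssim\eps^\alpha(\eps-\eps').
\]
In particular $\nr{\psi^\eps-\psi^0}_2\lesssim\eps^{1+\alpha}$.
\end{corollary}

\paragraph{Notation.} We write $D=\diam(\X)$ and $\delta=\min_{i\ne j}\nr{y_i-y_j}$, and $|\X|$ is the volume of $\X$. After Proposition \ref{prop:ode}, all quantities are evaluated at $\psi=\psi^\eps$.

\section{THE GOVERNING ODE}
\label{sec:ode}

If $\partial$ is any partial derivative in $x$, $\psi$ or $\eps$, differentiating $\log\pi_i$ gives
\begin{equation}
\label{eq:diff}
\partial\pi_i=\sum_{j\ne i}\pi_i\pi_j\,\partial\Big(\frac{f_i-f_j}{\eps}\Big).
\end{equation}
Define
\[
w_{ij}=w_{ji}=\frac1\eps\int_\X\pi_i\pi_j\dd\rho>0,\qquad
b_i=\int_\X\partial_\eps\pi_i\dd\rho=\int_\X\sum_{j\ne i}\pi_i\pi_j\,\frac{f_j-f_i}{\eps^2}\dd\rho .
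\]
Since $\nabla\Kant^\eps=-\int\pi\dd\rho$, formula \eqref{eq:diff} shows that for $v\in\R^N$,
\begin{equation}
\label{eq:hessian}
(\nabla^2\Kant^\eps v)_i=\sum_{j\neq i}w_{ij}(v_i-v_j),\qquad
\sca{v}{\nabla^2\Kant^\eps v}=\sum_{i<j}w_{ij}(v_i-v_j)^2 .
\end{equation}
The next statement is the ODE of \citet[Proposition 3.1]{delalande} in coordinates.

\begin{proposition}
\label{prop:ode}
The map $\eps\mapsto\psi^\eps\in\one^\perp$ is $\mathcal C^1$ on $(0,\infty)$, and with $w$ and $b$ evaluated at $\psi^\eps$,
\begin{equation}
\label{eq:ode}
\sum_{j\ne i}w_{ij}(\dot\psi^\eps_i-\dot\psi^\eps_j)=b_i,\qquad i=1,\dots,N.
\end{equation}
\end{proposition}

\begin{proof}
The map $(\eps,\psi)\mapsto\nabla\Kant^\eps(\psi)+\mu$ is smooth from $(0,\infty)\times\one^\perp$ to $\one^\perp$. By \eqref{eq:hessian}, its differential in $\psi$ is positive definite on $\one^\perp$. Apply the implicit function theorem and differentiate \eqref{eq:foc}.
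\end{proof}

We need one estimate for each side of \eqref{eq:ode}.

\begin{theorem}[Weight of cuts]
\label{th:cuts}
Let Assumption \ref{ass} hold and set $\kappa=\frac{M_\rho}{2m_\rho}D\diam(\Y)$. For every $\eps>0$ and every nonempty proper subset $S$ of $\{1,\dots,N\}$,
\[
W_S:=\sum_{i\in S,\,j\notin S}w_{ij}\ \ge\ \frac{\umu}{2(\kappa+\eps)} .
\]
\end{theorem}

\begin{theorem}[One-sided bound]
\label{th:rhs}
Under Assumption \ref{ass}, there is a constant $B$ such that for every $\eps>0$ and every $i$,
\[
b_i\le\beta_\eps:=\min(B\eps^\alpha,1/\eps).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\eps$, let $v=\dot\psi^\eps$, and relabel so that $v_1\ge\dots\ge v_N$. For $\ell<N$, sum \eqref{eq:ode} over $i\in S=\{1,\dots,\ell\}$. The terms with $j\in S$ cancel, so
\[
(v_\ell-v_{\ell+1})\,W_S\le\sum_{i\le\ell<j}w_{ij}(v_i-v_j)=\sum_{i\le\ell}b_i\le\ell\beta_\eps .
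\]
Apply Theorem \ref{th:cuts} and sum over $\ell$. As the coordinates of $v$ add up to zero, we get
\begin{equation}
\label{eq:final}
\nr{\dot\psi^\eps}_2\le\sqrt N\,(v_1-v_N)\le\frac{N^{5/2}}{\umu}\,(\kappa+\eps)\min(B\eps^\alpha,1/\eps),
\end{equation}
which gives both bounds.
\end{proof}

\section{CUTS OF $\nabla^2\Kant^\eps$}
\label{sec:cuts}

We use the $\mathrm L^1$ Poincar\'e inequality in the form given by \citet{acosta}. If $\X$ is a convex body of diameter $D$ and $p$ is a $\mathcal C^1$ function with Lebesgue average $\bar p$ on $\X$, then
\begin{equation}
\label{eq:poincare}
\int_\X|p-\bar p|\dd x\le\frac D2\int_\X\nr{\nabla p}\dd x .
\end{equation}
The textbook version, with an unspecified constant depending on $\X$, would serve equally well. Bounding cuts by such an inequality is an idea used for $\eps=0$ by \citet[Section 5]{kmt}. The splitting of the variance below also appears in Delalande's proof of strong convexity.

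\begin{proof}[Proof of Theorem \ref{th:cuts}]
Let $p=\sum_{i\in S}\pi_i\in[0,1]$ and $m=\sum_{i\in S}\mu_i$. Then $\int p\dd\rho=m$ and $\int p(1-p)\dd\rho=\eps W_S$. By \eqref{eq:diff},
\[
\nr{\nabla p}=\frac1\eps\Big\lVert\sum_{i\in S,\,j\notin S}\pi_i\pi_j(y_i-y_j)\Big\rVert\le\frac{\diam(\Y)}{\eps}\,p(1-p).
\]
Using $|p-\bar p|\le1$ and \eqref{eq:poincare},
\[
\Var_\rho(p)\le\int_\X(p-\bar p)^2\dd\rho\le M_\rho\int_\X|p-\bar p|\dd x
\le\frac{M_\rho D}{2m_\rho}\int_\X\nr{\nabla p}\dd\rho\le\kappa W_S .
\]
Both $m$ and $1-m$ are at least $\umu$, and one of them is at least $1/2$. Therefore
\[
\umu/2\le m(1-m)=\Var_\rho(p)+\int_\X p(1-p)\dd\rho\le(\kappa+\eps)W_S.\qedhere
\]
\end{proof}

\section{BOUNDING $b_i$ FROM ABOVE}
\label{sec:rhs}

Fix $i$ and $\eps$, and consider the rescaled log-odds
\[
u=\eps\log\frac{\pi_i}{1-\pi_i}=f_i-\eps\log\sum_{j\ne i}e^{f_j/\eps}.
\]
The $f_j$ are affine in $x$ and log-sum-exp is convex, so $u$ is a smooth concave function of $x$. Comparing the sum with its largest term gives
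\begin{equation}
\label{eq:softmin}
u\le\min_{j\ne i}(f_i-f_j)\le u+\eps\log N .
\end{equation}
In the definition of $b_i$, bound each $f_j-f_i$ by $-u$ and use $\sum_{j\ne i}\pi_j=1-\pi_i$. This yields
\begin{equation}
\label{eq:key}
b_i\le\int_\X k(u)\dd\rho,\qquad\text{where}\quad k(t)=\frac{-t}{\eps^2(1+e^{-t/\eps})(1+e^{t/\eps})}.
\end{equation}
The kernel $k$ is odd, it is negative for $t>0$, and
\begin{equation}
\label{eq:kernel}
|k(t)|\le\frac{|t|}{\eps^2}\,e^{-|t|/\eps}\le\frac1\eps .
\end{equation}
This already proves $b_i\le1/\eps$. For small $\eps$ we will cancel the level $u=-t$ against the level $u=t$. This takes the place of Delalande's reflection across the facets. We first check that the maximum of $u$ is well above zero. The reason is that thin slabs carry little mass, a fact used in a similar way by \citet[Lemma 1]{sadhu}.

\begin{proposition}
\label{prop:height}
Let $h_0=\dfrac{\umu\,\delta}{8NM_\rho D^{d-1}}$ and $\eps_0=\dfrac{h_0}{\log(1/\umu)}$. If $\eps\le\eps_0$, then $\max_\X u\ge h_0$.
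\end{proposition}

\begin{proof}
Suppose that $u<h_0$ on $\X$. Since $\eps\log N\le h_0$, \eqref{eq:softmin} gives at each $x\in\X$ an index $j\ne i$ with $f_i-f_j<2h_0$. Then either $x$ lies in the slab $\{|f_i-f_j|\le2h_0\}$, or
\[
\pi_i\le e^{(f_i-f_j)/\eps}\le e^{-2h_0/\eps}\le\umu^2\le\umu/2 .
\]
Each of the $N-1$ slabs has width at most $4h_0/\delta$, hence mass at most $4h_0M_\rho D^{d-1}/\delta=\umu/(2N)$. Thus $\int\pi_i\dd\rho<\umu$, which contradicts \eqref{eq:foc}.
\end{proof}

The cancellation itself takes place in one dimension.

\begin{proposition}
\label{prop:ray}
Let $\phi:[0,1]\to\R$ be $\mathcal C^1$ and concave, with $\max\phi=\phi(0)=h>0$. Let $q:[0,1]\to[0,A]$ satisfy $|q(r)-q(r')|\le A|r-r'|^\alpha$. Then
\[
\int_0^1k(\phi(r))\,q(r)\dd r\le\frac{24A\,\eps^\alpha}{h^{1+\alpha}} .
\]
\end{proposition}

\begin{proof}
The function $\phi$ is non-increasing and $|\phi'|$ is non-decreasing. Wherever $\phi(r)\le h/2$, concavity gives $|\phi'(r)|\ge(h-\phi(r))/r\ge h/2$. Hence each level $t$ with $\phi(1)\le t\le h/2$ is attained at a single point $r_t$, and $t\mapsto r_t$ is decreasing and $(2/h)$-Lipschitz. Put $g(t)=q(r_t)/|\phi'(r_t)|$ for these levels, and $g(t)=0$ for $t<\phi(1)$.

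Let $0\le t\le h/2$. If $-t\ge\phi(1)$, then $|\phi'(r_{-t})|\ge|\phi'(r_t)|$ and $q\geq0$, so
\[
g(-t)-g(t)\le\frac{q(r_{-t})-q(r_t)}{|\phi'(r_t)|}\le\frac{2A}{h}\Big(\frac{4t}h\Big)^\alpha\le\frac{8A\,t^\alpha}{h^{1+\alpha}} .
\]
If $-t<\phi(1)$, the final bound still holds, because $g(-t)=0\le g(t)$. Now change variables, then use the oddness of $k$, \eqref{eq:kernel} and $\Gamma(2+\alpha)\le2$:
\begin{align*}
\int_{\{|\phi|\le h/2\}}k(\phi)\,q\dd r
&=\int_{-h/2}^{h/2}k(t)g(t)\dd t=\int_0^{h/2}|k(t)|\big(g(-t)-g(t)\big)\dd t\\
&\le\frac{8A}{h^{1+\alpha}}\int_0^\infty\frac{t^{1+\alpha}}{\eps^2}\,e^{-t/\eps}\dd t
\le\frac{16A\,\eps^\alpha}{h^{1+\alpha}} .
\end{align*}
Finally, $s^{2+\alpha}e^{-s}\le2$ for $s\ge0$, so \eqref{eq:kernel} gives $|k(t)|\le2\eps^\alpha/|t|^{1+\alpha}$. The set $\{|\phi|>h/2\}$ therefore contributes at most $8A\eps^\alpha/h^{1+\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rhs}]
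We know that $b_i\le1/\eps$, and this is at most $\eps^\alpha/\eps_0^{1+\alpha}$ when $\eps\ge\eps_0$. Let $\eps\le\eps_0$ and let $a$ maximize $u$ on $\X$, so that $u(a)\ge h_0$ by Proposition \ref{prop:height}. For a unit vector $\theta$, let $R_\theta=\max\{s\geq0:a+s\theta\in\X\}\in[0,D]$. Since $\X$ is convex, polar coordinates around $a$ give
\[
\int_\X k(u)\dd\rho=\int_{\mathbb S^{d-1}}R_\theta^d\int_0^1k(\phi_\theta(r))\,q_\theta(r)\dd r\dd\theta,
\qquad\int_{\mathbb S^{d-1}}R_\theta^d\dd\theta=d|\X|,
\]
where $\phi_\theta(r)=u(a+rR_\theta\theta)$ and $q_\theta(r)=r^{d-1}\rho(a+rR_\theta\theta)$. This remains valid if $a\in\partial\X$, and for $d=1$ with the counting measure on $\mathbb S^0$. Proposition \ref{prop:ray} applies on every ray, with $h=u(a)$ and $A=dM_\rho+C_\rho D^\alpha$. By \eqref{eq:key}, the theorem holds with
\begin{equation}
\label{eq:B}
B=\max\bigg(\frac{24\,d\,|\X|\,(dM_\rho+C_\rho D^\alpha)}{h_0^{1+\alpha}},\ \frac1{\eps_0^{1+\alpha}}\bigg).
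\end{equation}
This also completes the proof of Theorem \ref{th:main}.
\end{proof}

\begin{remark}[Corners and boundary]
Neither needs an estimate, because both act with the favorable sign. Points where three or more cells meet are covered by the inequality $f_j-f_i\le-u$ and the concavity of $u$. Rays stopped by $\partial\X$ are the case $g(-t)=0$. A two-sided bound comes for free: $\sum_ib_i=0$, so $|b_i|\le(N-1)\beta_\eps$. This recovers Theorem 3.3 of \citet{delalande} with the exponent $\alpha$.
\end{remark}

\section{A ONE-DIMENSIONAL ILLUSTRATION}
\label{sec:example}

Take $\X=[-1,1]$, $\rho(x)=\frac12+\frac14\operatorname{sign}(x)|x|^\alpha$, $y_1=1$, $y_2=0$ and $\mu_1=\rho([0,1])>\frac12$. Then $\psi^0=0$. By \eqref{eq:foc}, the difference $s_\eps=\psi^\eps_1-\psi_2^\eps$ solves $F_\eps(s_\eps)=\mu_1$, where
\[
F_\eps(s)=\int_{-1}^1\frac{\rho(x)}{1+e^{(s-x)/\eps}}\dd x .
\]
We have $|F_\eps'|\le\max\rho=3/4$, and for $\eps\le1$,
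\[
\mu_1-F_\eps(0)=\int_0^1\frac{\rho(x)-\rho(-x)}{1+e^{x/\eps}}\dd x\ge\frac18\int_0^\eps x^\alpha\dd x\ge\frac{\eps^{1+\alpha}}{16}.
\]
Hence $|s_\eps|\ge\eps^{1+\alpha}/12$. The rate of Corollary \ref{cor} is attained, and $\dot\psi^\eps$ is not $o(\eps^\alpha)$ as $\eps\to0$.

Using $|x|\le1$ in the exponent of $F_\eps$ also gives $|s_\eps+\eps\log(\mu_1/\mu_2)|\le1$. So $\dot\psi^\eps$ does not tend to zero as $\eps\to\infty$, and both bounds of Theorem \ref{th:main} are tight.

\section{CONCLUSION}

The stability of semi-discrete Sinkhorn potentials in $\eps$ follows, with the optimal exponent, from a cut estimate and the concavity of the log-odds. The further consequences drawn by \citet{delalande}, including the expansion of the transport cost, rest on the convergence rate of the potentials. We have not reproved them, and Corollary \ref{cor} can serve as their input. Our argument uses that the functions $f_i-f_j$ are affine, so it does not cover the general costs of \citet{nenna}.

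\appendix
\section{SUPPLEMENTARY MATERIAL}
\label{sec:appendix}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Theorem \ref{th:main} gives $\nr{\dot\psi^\tau}_2\lesssim\tau^\alpha$ for all $\tau>0$. Integrating over $[\eps',\eps]$ proves the bound when $\eps'>0$. In particular $\psi^\eps$ has a limit $\psi^0\in\one^\perp$ as $\eps\to0$, and the bound extends to $\eps'=0$. Since $0\le\Kant^\eps-\Kant^0\le\eps(1+\log N)$ and $\Kant^0$ is continuous, this limit solves $(\mathrm D_0)$.

Uniqueness is classical, and we recall an argument. Write $\psi^*(x)=\max_i(\sca x{y_i}-\psi_i)$, and let $\psi$ and $\varphi$ be two solutions. By optimality, the convexity inequality $(\frac{\psi+\varphi}2)^*\le\frac12(\psi^*+\varphi^*)$ is an equality $\rho$-almost everywhere, hence on all of $\X$ by continuity. So at each $x\in\X$ some index $i$ is maximal for both $\psi$ and $\varphi$, and $\psi^*(x)-\varphi^*(x)=\varphi_i-\psi_i$. The continuous function $\psi^*-\varphi^*$ thus takes finitely many values on the connected set $\X$, and is constant.

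Ties between indices occur on a null set. The first-order condition for $(\mathrm D_0)$ therefore says that each $i$ is the only maximal index for $\psi$ on a set of mass $\mu_i>0$. Hence all the differences $\varphi_i-\psi_i$ are equal, and they vanish because $\varphi-\psi\in\one^\perp$.
\end{proof}

\end{document}
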